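\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hnu}{\hat{\nu}_n}
\newcommand{\hf}{\hat{f}_n}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Truncation of the stereological maximum likelihood estimator for particles with and without vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that convex particles of one known shape and of random size are observed through the areas of their profiles in a planar section. Van der Jagt, Jongbloed and Vittorietti estimate the size distribution by computing a maximum likelihood estimator of its length-biased version, discarding the mass below a level $t_n$ and removing the bias. We determine exactly which levels, data-dependent or not, make this procedure consistent in probability. We assume that the size distribution is continuous with finite mean, that the square root section area of the reference particle has a density of bounded variation, and that its largest section has area greater than one. The true proportion of particles below $t_n$ must tend to zero. If the particle has no vertex this suffices, and no truncation is needed. If it has a vertex, then $nt_n\to\infty$ is the necessary and sufficient additional condition. We also show that the data-driven level proposed by these authors is inconsistent for sufficiently long triangular prisms and an explicit size distribution with finite fourth moment. A small modification restores consistency whenever the sizes have finite variance.
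\end{abstract}

\section{Introduction}
Wicksell's corpuscle problem \cite{Wicksell} asks for the distribution of the radii of balls of which only a planar section is seen. Grains in a metal and crystals in a rock have faces and corners, so in applications the ball is often replaced by another convex body $K$. Whatever the shape, a plane hits a particle with probability proportional to its size. The data therefore relate most directly to the length-biased version $H^b$ of the size distribution $H$. Returning to $H$ requires the weight $1/\lambda$ at size $\lambda$, which magnifies every error made near zero.

We study this step for the method of van der Jagt, Jongbloed and Vittorietti \cite{JJV}. Building on \cite{Jongbloed,GJM}, they prove consistency of a nonparametric maximum likelihood estimator (MLE) $\hat H_n^b$ of $H^b$. In simulations with dodecahedra they find that reweighting $\hat H_n^b$ gives a poor estimate of $H$, and so they first delete its mass below a level $t_n$. Their Lemma 7 gives consistency if $t_n\to0$ and $\|\hat H_n^b-H^b\|_\infty=o(t_n)$. Even a parametric rate for $\hat H_n^b$ would thus justify only levels much larger than $n^{-1/2}$. As the error is unknown, they choose $t_n$ in practice by a rule of thumb, for which no theorem is given.

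The closest earlier results concern the Grenander estimator, which is the MLE for scale mixtures of uniform distributions. Woodroofe and Sun \cite{WS} showed that it is inconsistent at zero. Kulikov and Lopuha\"a \cite{KL} obtained consistency by evaluating it at $n^{-\alpha}$, $0<\alpha<1$; see also \cite{BJPSW}. These works use the explicit description of the estimator by a concave majorant, which is not available for the non-monotone kernels of stereology. For balls, the instability of reciprocal moment estimators was discussed by Watson \cite{Watson}.

Our first result, Theorem \ref{thm:main}, characterizes all consistent truncation rules, for continuous $H$ and under the conditions on $K$ used in \cite{JJV} (Assumption \ref{ass} below). The answer depends on whether $K$ has a vertex. A plane which cuts off a vertex at a small depth produces a profile whose square root area is proportional to that depth. The smallest of $n$ observations is then of order $1/n$, and a mass of order $1/n$ placed there has weight of order one after reweighting. We prove that this is the only obstruction. With a vertex the threshold is exactly $nt_n\to\infty$, and without a vertex one may take $t_n=0$.

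Our second result, Theorem \ref{thm:rule}, is an example in which the rule of thumb fails. The particles are long triangular prisms, and $H$ is continuous with a gap in its support. With probability close to one the rule deletes nothing but the mass at the smallest observation, and the resulting estimator is inconsistent.

Section \ref{sec:prelim} describes the model, and section \ref{sec:char} derives some consequences of the likelihood equations. Section \ref{sec:cons} contains the characterization. In section \ref{sec:rule} we give data-driven levels that are consistent, and in section \ref{sec:prism} we construct the example. Section \ref{sec:concl} lists what remains open. Four technical lemmas are proven in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}
Let $K\subset\RR^3$ be a convex body, the reference particle. An isotropic uniformly random plane hitting $K$ is a plane $T_{\theta,s}=\{x:\langle x,\theta\rangle=s\}$ with $(\theta,s)$ uniformly distributed over the pairs in $S^2\times\RR$ for which it meets $K$. Let $W$ be the square root of the area of the resulting section, and let $a$ be the right endpoint of the support of $W$. Thus $a^2$ is the largest section area. The following is assumed throughout.

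\begin{assumption}\label{ass}
The variable $W$ has a density $g$ of bounded variation, and $a>1$. The size distribution function $H$ on $(0,\infty)$ is continuous and has finite mean.
\end{assumption}

We use the upper semicontinuous version $g(x)=\max\{g(x-),g(x+)\}$ and write $g_0=g(0+)$. The condition $a>1$ can be arranged by scaling $K$, compare Remark 3 in \cite{JJV}. In section \ref{sec:prism} the assumption is verified for long triangular prisms and for prolate spheroids.

\begin{definition}[Vertex]
A boundary point of $K$ is a vertex if its cone of outer normal vectors has non-empty interior in $\RR^3$.
\end{definition}

\begin{lemma}\label{lem:geom}
The density $g$ has the following properties:
\begin{enumerate}
\item It is non-decreasing on $(0,\tau]$ for some $\tau\in(0,1)$.
\item It is bounded away from zero on compact subsets of $(0,a)$.
\item $g_0>0$ if and only if $K$ has a vertex.
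\end{enumerate}
\end{lemma}

Part 1 is from \cite{JJV2}. A proof of all three parts is in Appendix \ref{app}.

Let $\Lambda\sim H$ and $\mu=1/\EE(\Lambda)$. Define the measure $\nu$ and the distribution function $H^b$ by $\mathrm{d}\nu=\mu\dd H$ and $\mathrm{d}H^b(\lambda)=\lambda\dd\nu(\lambda)$. By Lemma 2 in \cite{JJV}, the square root of an observed area is distributed as $S=W\Lambda_b$, where $\Lambda_b\sim H^b$ is independent of $W$. Its distribution function $F$ has density
\begin{equation}\label{eq:f}
f(s)=\int g\Big(\frac{s}{\lambda}\Big)\dd\nu(\lambda),\qquad\text{so that}\qquad f\le\mu\|g\|_\infty,\quad f(0+)=g_0\mu .
\end{equation}
Let $S_1,S_2,\dots$ be independent copies of $S$. Let $s_1<\dots<s_n$ be the order statistics and $F_n$ the empirical distribution function of the first $n$, and put $E_n=F_n-F$.

The MLE $\hat H_n^b$ maximizes the likelihood over all distributions $H^b$ concentrated on $\{s_1,\dots,s_n\}$. If there are several maximizers, any measurable choice is allowed. Put $\mathrm{d}\hnu(\lambda)=\lambda^{-1}\dd\hat H_n^b(\lambda)$. Let $\hf$ be given by (\ref{eq:f}) with $\hnu$ in place of $\nu$, and let $\hat F_n$ be its distribution function. We use one result on this estimator, Corollary 2 in \cite{JJV}.

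\begin{theorem}[\cite{JJV}]\label{thm:JJV}
Under Assumption \ref{ass}, $\|\hat H_n^b-H^b\|_\infty\to0$ almost surely.
\end{theorem}

Integration by parts then shows that for every $\delta>0$,
\begin{equation}\label{eq:far}
\sup_{y\ge\delta}\big|\hnu[y,\infty)-\nu[y,\infty)\big|\to0\quad\text{almost surely.}
\end{equation}
For $t\ge0$ the truncated estimator of $H$ is
\begin{equation}\label{eq:est}
\hat H_n(\lambda;t)=\frac{\hnu(t,\lambda]}{\hnu(t,\infty)} .
\end{equation}
It is taken to be zero if $\lambda\le t$ or if the denominator vanishes. The case $t=0$ is the plug-in estimator. The denominator estimates $\mu$, which converts the number of profiles per unit area into the number of particles per unit volume, up to a known factor.

Until section \ref{sec:prism}, $c$ and $C$ denote positive constants which depend only on $K$ and $H$ and may change from line to line. For standard facts on empirical processes we refer to \cite{SW}.

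\section{Consequences of the likelihood equations}\label{sec:char}
Since $g(1)>0$, the maximal likelihood is positive, so $\hf(s_i)>0$ for all $i$. Define
\[
\mathrm{d}N_n=\frac{\mathrm{d}F_n}{\hf},\qquad D_n(\lambda)=1-\frac1\lambda\int g\Big(\frac s\lambda\Big)\dd N_n(s).
\]
Differentiating the log-likelihood in the direction of a point mass gives the usual conditions for a mixture MLE \cite{Lindsay}:
\begin{equation}\label{eq:kkt}
D_n(s_j)\ge0\ \text{ for all }j,\qquad D_n(x)=0\ \text{ for every atom }x\text{ of }\hnu .
\end{equation}

\begin{lemma}\label{lem:basic}
For all $n$ and all $x>0$:
\begin{enumerate}
\item $N_n(0,x]\le Cx$.
\item $|D_n(x)|\le C$, and the total variation of $D_n$ on $[x,2x]$ is at most $C$.
\item $1-\hat H_n^b(x)\le2(1-F_n(cx))$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(x/2,x]$ contains observations, apply (\ref{eq:kkt}) at the largest of them. This gives $N_n(x/2,x]\le x/\inf_{[1/2,1]}g$, and summing over dyadic intervals proves part 1. On $[x,2x]$ the function $\lambda\mapsto g(s/\lambda)/\lambda$ has supremum and variation at most $C/x$, and it vanishes if $s>2ax$. Hence part 1 implies part 2.

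For part 3, put $m=1-\hat H_n^b(x)$ and $f_x(s)=\int_{(x,\infty)}g(s/\lambda)\dd\hnu(\lambda)$. Then $f_x\le\min\{\hf,m\|g\|_\infty/x\}$. The equalities in (\ref{eq:kkt}) give
\[
m=\int f_x\dd N_n\le1-F_n(cx)+\frac{m\|g\|_\infty}{x}N_n(0,cx].
\]
For small $c$ the last term is at most $m/2$.
\end{proof}

At an atom $x$ of $\hnu$, equation (\ref{eq:kkt}) says that $\mathrm{d}\pi_x(s)=x^{-1}g(s/x)\dd N_n(s)$ is a probability measure on $(0,ax]$. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:pi}
\pi_x(0,s]\le Cs/x\qquad\text{for all }s>0 .
\end{equation}
Averaging $\hf$ with respect to $\pi_x$ gives a constraint which is linear in $\hnu$. Define
\[
u_x(\lambda)=\int g\Big(\frac s\lambda\Big)\dd\pi_x(s),\qquad e_n(x)=\sup_{s\le ax}|E_n(s)|,\qquad B=\frac a\tau .
\]

\begin{lemma}\label{lem:linear}
There is a constant $c_0>0$ such that at every atom $x$ of $\hnu$ the following holds. The function $u_x$ is at least $c_0$ on $[x,Bx]$. On $[Bx,\infty)$ it is non-increasing and $g_0\le u_x(\lambda)\le g(ax/\lambda)$. Moreover,
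\begin{equation}\label{eq:linear}
\int u_x\dd\hnu\le\frac1x\int g\Big(\frac sx\Big)f(s)\dd s+C\,\frac{e_n(x)}{x}.
\end{equation}
\end{lemma}

\begin{proof}
The left side of (\ref{eq:linear}) equals $\int\hf\dd\pi_x=x^{-1}\int g(s/x)\dd F_n(s)$, so the inequality follows by integration by parts. The statements on $[Bx,\infty)$ follow from the monotonicity of $g$ on $(0,\tau]$.

By Lemma \ref{lem:basic} and (\ref{eq:pi}) there is a constant $\delta>0$ such that, with $U=\{v\ge\delta:g(v)\ge\delta\}$, we have $\pi_x(xU)\ge1/2$. If $s\in xU$ and $\lambda\in[x,Bx]$, then $s/\lambda\in[\delta/B,\sup U]$. Either $\sup U<a$, or $g(a)=g(a-)>0$. In both cases $g$ is bounded away from zero on this interval, by Lemma \ref{lem:geom}.
\end{proof}

\section{Consistency of the truncated estimator}\label{sec:cons}
In view of (\ref{eq:far}), everything depends on the denominator in (\ref{eq:est}). We first bound it from above. Put $J_n(t)=\int_t^\infty e_n(y)y^{-2}\dd y$. The function $e_n$ is non-decreasing and $\EE(e_n(y))\le C\sqrt{F(ay)/n}\le C\sqrt{y/n}$. Therefore
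\begin{equation}\label{eq:J}
\sup_{x\ge t}\frac{e_n(x)}{x}\le J_n(t),\qquad\EE(J_n(t))\le\frac{C}{\sqrt{nt}} .
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
There is a constant $C$ such that almost surely
\[
\limsup_{n\to\infty}\ \sup_{t>0}\big(\hnu[t,\infty)-\mu-CJ_n(t)\big)\le0 .
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. Terms $o(1)$ tend to zero almost surely, uniformly in $t$.

\emph{Case 1: $g_0>0$.} If $\hnu$ has no atom in $[t,\delta/B]$, then $\hnu[t,\infty)\le\mu+o(1)$ by (\ref{eq:far}). Otherwise, apply Lemma \ref{lem:linear} at the smallest such atom:
\[
\min\{c_0,g_0\}\,\hnu[t,\delta]+g_0\hnu(\delta,\infty)\le\sup_{s\le a\delta}f(s)+CJ_n(t).
\]
By (\ref{eq:far}) this gives
\[
\hnu[t,\infty)\le\mu+C\Big(\sup_{s\le a\delta}f(s)-g_0\nu(\delta,\infty)\Big)+CJ_n(t)+o(1).
\]
The bracket tends to zero as $\delta\downarrow0$, by (\ref{eq:f}).

\emph{Case 2: $g_0=0$.} Now distant atoms have little weight in (\ref{eq:linear}), and we must choose the atom more carefully. Fix $B_1\ge B$ with $g(a/B_1)\le c_0$. For an atom $x$, put
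\[
\kappa_x(\lambda)=\min\big\{c_0,\,u_x(\max\{\lambda,Bx\})\big\}\quad\text{for }\lambda\ge x,
\]
and $\kappa_x=0$ on $(0,x)$. By Lemma \ref{lem:linear} we have $\kappa_x\le u_x$. Also $\kappa_x$ is non-increasing on $[x,\infty)$, equal to $c_0$ on $[x,Bx]$, and equal to $u_x$ on $[B_1x,\infty)$. Define
\[
\Theta(v)=\int_{(0,\min\{av,\tau\}]}w\dd g(w)+\mathbf 1\{v\ge1/B_1\},\qquad\Omega(y)=\int\lambda\,\Theta\Big(\frac y\lambda\Big)\dd\nu(\lambda).
\]
Both functions are non-decreasing, and by Fubini's theorem
\begin{equation}\label{eq:Omega}
\int_0^\infty\frac{\Omega(y)}{y^2}\dd y=\mu\int_0^\infty\frac{\Theta(v)}{v^2}\dd v=\mu\big(ag(\tau)+B_1\big)<\infty .
\end{equation}
We claim that for all $\lambda>0$,
\begin{equation}\label{eq:claim}
\frac1x\int g\Big(\frac sx\Big)g\Big(\frac s\lambda\Big)\dd s\le\kappa_x(\lambda)+C\,\frac\lambda x\,\Theta\Big(\frac x\lambda\Big).
\end{equation}
The left side is at most $\|g\|_\infty\lambda/x$, which settles the case $\lambda\le B_1x$. If $\lambda>B_1x$, the left side is at most $g(ax/\lambda)$. The function $s\mapsto g(ax/\lambda)-g(s/\lambda)$ is then non-negative and non-increasing on $(0,ax]$, so (\ref{eq:pi}) gives
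\[
g\Big(\frac{ax}\lambda\Big)-u_x(\lambda)\le\frac Cx\int_0^{ax}\Big(g\Big(\frac{ax}\lambda\Big)-g\Big(\frac s\lambda\Big)\Big)\dd s=C\,\frac\lambda x\,\Theta\Big(\frac x\lambda\Big).
\]
This proves (\ref{eq:claim}). Integrate it with respect to $\nu$ and use (\ref{eq:linear}). With $\Omega_n=\Omega+e_n$, which is positive and non-decreasing, we find a constant $C_1$ such that
\begin{equation}\label{eq:compare}
\int\kappa_x\dd(\hnu-\nu)\le C_1\frac{\Omega_n(x)}{x}\qquad\text{at every atom }x .
\end{equation}

By (\ref{eq:far}) we may assume $t\le\delta$. Choose $A$ with $c_0A(1-1/B)>C_1$, and let $\sigma$ be the measure with density $A\Omega_n(y)y^{-2}$ on $[t,B\delta]$. Consider
\[
\Phi(y)=(\hnu-\nu-\sigma)[y,\infty),\qquad y\ge t .
\]
This function is left-continuous, non-decreasing between atoms of $\hnu$, and non-positive beyond the last atom. If $\Phi(t)>0$, it therefore attains its maximum at an atom $x\ge t$. Then $\hnu-\nu-\sigma$ gives non-negative mass to every interval whose smallest point is $x$. As $\kappa_x$ is non-increasing on $[x,\infty)$, we get $\int\kappa_x\dd(\hnu-\nu)\ge\int\kappa_x\dd\sigma$. If $x\le\delta$, the last integral is at least
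\[
c_0\,\sigma[x,Bx]\ge c_0A(1-1/B)\,\Omega_n(x)/x,
\]
which contradicts (\ref{eq:compare}). So $x>\delta$, and $\Phi(t)\le\Phi(x)\le o(1)$ by (\ref{eq:far}). In all cases,
\[
\hnu[t,\infty)\le\mu+A\int_0^{B\delta}\frac{\Omega(y)}{y^2}\dd y+AJ_n(t)+o(1).
\]
Let $\delta\downarrow0$ and use (\ref{eq:Omega}).
\end{proof}

The next lemma shows that, if there is a vertex, all levels of order $1/n$ fail simultaneously with high probability. Even knowledge of $H$ would not help in choosing among them.

\begin{lemma}[Lower bound]\label{lem:lower}
Suppose that $K$ has a vertex. For all $M>0$ and $\gamma>0$ there is an $\varepsilon>0$ such that
\[
\liminf_{n\to\infty}\PP\Big(\inf_{0\le t\le M/n}\|\hat H_n(\cdot;t)-H\|_\infty\ge\varepsilon\Big)\ge1-\gamma .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process, and put
\[
T_j=\sum_ig\Big(\frac{\Gamma_i}{\Gamma_j}\Big)-\Gamma_j=\Big(\sum_{i\le j}g\Big(\frac{\Gamma_i}{\Gamma_j}\Big)-\Gamma_j\int_0^1g\Big)+\Big(\sum_{i>j}g\Big(\frac{\Gamma_i}{\Gamma_j}\Big)-\Gamma_j\int_1^ag\Big).
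\]
The first bracket is $O_P(\sqrt j)$, because the ratios with $i<j$ are uniform order statistics. Given $\Gamma_1,\dots,\Gamma_j$, the second bracket divided by $\sqrt j$ is asymptotically centered normal with variance $\int_1^ag^2>0$. Hence $\liminf_j\PP(T_j>\sqrt j)>0$, and the event $\limsup_jT_j/\sqrt j\ge1$ has positive probability. It is invariant under permutations of finitely many spacings, so by the Hewitt--Savage law it has probability one.

Put $f_0=g_0\mu>0$. Since $\sup_jT_j=\infty$ almost surely, there are $m\in\mathbb N$ and $\beta>0$ such that, with probability greater than $1-\gamma$,
\begin{equation}\label{eq:poisson}
\sum_{i\le m:\ \Gamma_i>aMf_0}g\Big(\frac{\Gamma_i}{\Gamma_j}\Big)>(1+\beta)\Gamma_j\qquad\text{for some }j\le m .
\end{equation}
By (\ref{eq:f}), $(nf_0s_i)_{i\le m}$ converges in distribution to $(\Gamma_i)_{i\le m}$. The function $g$ has only countably many discontinuities. So for large $n$, (\ref{eq:poisson}) holds with $nf_0s_i$ in place of $\Gamma_i$, with probability greater than $1-\gamma$.

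Work on this event. By (\ref{eq:kkt}) we have $\sum_ig(s_i/s_j)/\hf(s_i)\le ns_j$. Hence there is an $i\le m$ with $s_i>aM/n$ and $\hf(s_i)>(1+\beta)f_0$. Atoms in $(0,M/n]$ do not contribute to $\hf(s_i)$. For fixed $\delta>0$, once $s_m\le\tau\delta$,
\[
(1+\beta)f_0<\|g\|_\infty\hnu(M/n,\delta]+g(s_m/\delta)\,\hnu(\delta,\infty)\le\|g\|_\infty\hnu(M/n,\delta]+f_0+o_P(1).
\]
Put $\beta'=\beta f_0/(3\|g\|_\infty)$ and choose $\delta$ with $\nu(0,\delta]\le\beta'$ and $H(\delta)\le1/2$. Outside an event of vanishing probability we get $\hnu(M/n,\infty)\ge\mu+\beta'$. For all $t\le M/n$ it follows that
\[
1-\hat H_n(\delta;t)\le\frac{\mu}{\mu+\beta'}\,(1-H(\delta))+o_P(1),
\]
which proves the lemma.
\end{proof}

\begin{theorem}[Characterization of consistent truncation]\label{thm:main}
Let Assumption \ref{ass} hold and let $t_n\ge0$ be random variables, which may depend on the data in any way. With all limits taken in probability:
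\begin{enumerate}
\item If $K$ has no vertex, then $\|\hat H_n(\cdot;t_n)-H\|_\infty\to0$ if and only if $H(t_n)\to0$.
\item If $K$ has a vertex, then $\|\hat H_n(\cdot;t_n)-H\|_\infty\to0$ if and only if $H(t_n)\to0$ and $nt_n\to\infty$.
\end{enumerate}
In particular, the plug-in estimator is consistent if and only if $K$ has no vertex.
\end{theorem}

\begin{proof}
The condition $H(t_n)\to0$ is necessary because $\hat H_n(t_n;t_n)=0$. In case 2, $nt_n\to\infty$ is necessary by Lemma \ref{lem:lower}.

For sufficiency, note that in case 1 we have $f(0+)=0$, so $ns_1\to\infty$. Replacing $t_n$ by $\max\{t_n,s_1/2\}$ does not change the estimator, and $s_1\to0$. In both cases we may thus assume $H(t_n)\to0$ and $nt_n\to\infty$. Since $J_n$ is non-increasing, (\ref{eq:J}) gives $J_n(t_n)\to0$. By Lemma \ref{lem:upper}, $\hnu(t_n,\infty)\le\mu+o_P(1)$.

If $0<H(\lambda)<1$, then $\PP(t_n<\lambda)\to1$ and $\hnu(\lambda,\infty)\to\mu(1-H(\lambda))$. Taking $H(\lambda)$ small shows that $\hnu(t_n,\infty)\to\mu$. Consequently $\hat H_n(\lambda;t_n)\to H(\lambda)$ for every such $\lambda$. The convergence is uniform because the functions are monotone and $H$ is continuous.
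\end{proof}

For almost sure convergence of the plug-in estimator the criterion is an integral test.

\begin{theorem}[Strong consistency of the plug-in estimator]\label{thm:strong}
Let Assumption \ref{ass} hold. Almost surely, $\limsup_n\|\hat H_n(\cdot;0)-H\|_\infty$ equals $0$ if $\EE(1/W)<\infty$, and equals $1$ otherwise.
\end{theorem}

\begin{proof}
We have $\EE(1/S)=\mu\EE(1/W)$. Since $1/\lambda\le a/s$ whenever $g(s/\lambda)>0$, the equalities in (\ref{eq:kkt}) give
\[
\hnu(0,\delta]=\int_{(0,\delta]}\int\frac1\lambda\,g\Big(\frac s\lambda\Big)\dd N_n(s)\dd\hnu(\lambda)\le\int_{(0,a\delta]}\frac as\dd F_n(s).
\]
If $\EE(1/S)<\infty$, the strong law of large numbers and (\ref{eq:far}) yield $\hnu(0,\infty)\to\mu$ almost surely, and the first statement follows.

If $\EE(1/S)=\infty$, then $\liminf_nnS_n=0$ almost surely by the Borel--Cantelli lemma. From $D_n(s_1)\ge0$ we get $\|g\|_\infty\hnu(0,\infty)\ge\hf(s_1)\ge g(1)/(ns_1)$, so $\hnu(0,\infty)$ is unbounded. As $\hnu(\lambda,\infty)\le1/\lambda$, it follows that $\limsup_n\hat H_n(\lambda;0)=1$ for every $\lambda>0$.
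\end{proof}

\section{Data-driven choice of the truncation parameter}\label{sec:rule}
Let $\hat F_n(\cdot;t)$ be the distribution function of $W\Lambda_b$ when $\Lambda_b$ is drawn from $\hat H_n^b$ conditioned on $(t,\infty)$. The rule of thumb in section 8 of \cite{JJV} is
\begin{equation}\label{eq:rule}
\hat t_n\in\operatorname*{arg\,min}_{t\in\{s_1,\dots,s_n\}}\Psi_n(t),\qquad\Psi_n(t)=\int_0^\infty|\hat F_n(s;t)-F_n(s)|\dd s .
\end{equation}
Levels with $\hat H_n^b(t)=1$ are excluded. Under a moment condition this rule does not truncate too much.

\begin{lemma}\label{lem:rule}
If $\EE(\Lambda^2)<\infty$, then almost surely $\int|\hat F_n(s;\hat t_n)-F(s)|\dd s\to0$ and $H(\hat t_n)\to0$.
\end{lemma}

\begin{proof}
Here $\EE(S)<\infty$, so $F_n-F\to0$ in $L^1$. By Theorem \ref{thm:JJV}, $\hat F_n\to F$ pointwise. By Lemma \ref{lem:basic}, $1-\hat F_n(s)\le2(1-F_n(cs/a))$. The generalized dominated convergence theorem gives $\hat F_n-F\to0$ in $L^1$. Since $\hat H_n^b(s_1)\to0$, we obtain $\Psi_n(\hat t_n)\le\Psi_n(s_1)\to0$, which proves the first claim.

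In particular, the mean of $\hat H_n^b$ conditioned on $(\hat t_n,\infty)$ tends to $\EE(\Lambda_b)$. This conditional mean is non-decreasing in the level. If $\hat t_n\ge\lambda$ along a subsequence, with $0<H(\lambda)<1$, its lower limit along that subsequence would be at least $\EE(\Lambda_b\mid\Lambda_b>\lambda)>\EE(\Lambda_b)$. This proves the second claim.
\end{proof}

\begin{corollary}\label{cor:fix}
Let Assumption \ref{ass} hold, and let $j_n$ be integers with $j_n\to\infty$ and $j_n/n\to0$. Then $\|\hat H_n(\cdot;t_n)-H\|_\infty\to0$ in probability in each of the following cases:
\begin{enumerate}
\item $t_n=s_{j_n}$.
\item $t_n=\max\{\hat t_n,s_{j_n}\}$ and $\EE(\Lambda^2)<\infty$.
\item $t_n=\hat t_n$, $\EE(\Lambda^2)<\infty$ and $K$ has no vertex.
\end{enumerate}
\end{corollary}

\begin{proof}
As $F>0$ on $(0,\infty)$, we have $s_{j_n}\to0$. As $\EE(nF_n(M/n))\le CM$, we have $ns_{j_n}\to\infty$ in probability. Apply Theorem \ref{thm:main} and Lemma \ref{lem:rule}.
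\end{proof}

\section{Inconsistency of the rule of thumb for prisms}\label{sec:prism}
We now show that the vertex condition in part 3 of Corollary \ref{cor:fix} cannot be dropped. Let $P_L$ be the right prism of height $L$ over an equilateral triangle of area 1. As in \cite{JJV} we scale the reference particle to volume 1, so $K=bP_L$ with $b=L^{-1/3}$. Put $\eta=1/100$, and let $H$ have density
\begin{equation}\label{eq:H}
h(\lambda)\ \propto\ \lambda^{-4/5}\,\mathbf 1\{0<\lambda<\eta\}+\lambda^{-11/2}\,\mathbf 1\{\lambda>1\}.
\end{equation}
This distribution does not depend on $L$, and its fourth moment is finite.

\begin{theorem}[Inconsistency of the rule of thumb]\label{thm:rule}
For these $K$ and $H$, Assumption \ref{ass} holds if $L$ is large, and
\[
\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \PP\big(\hat H_n(\cdot;\hat t_n)=\hat H_n(\cdot;s_1)\big)=1 .
\]
Consequently, for every $\gamma>0$ and every sufficiently large $L$ there is an $\varepsilon>0$ such that
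\[
\liminf_{n\to\infty}\PP\big(\|\hat H_n(\cdot;\hat t_n)-H\|_\infty\ge\varepsilon\big)\ge1-\gamma .
\]
\end{theorem}

The idea is as follows. Truncation lowers the fitted distribution function, so it can improve the fit only where the residual $R_n=\hat F_n-F_n$ is positive. For a long prism $W$ is nearly Pareto distributed, and the likelihood equations then force $R_n$ to be negative on most of $(b\eta,b)$. This interval carries more than half of the effect of truncation on $\Psi_n$. We need three lemmas, which are proven in Appendix \ref{app}.

\begin{lemma}[Sections of a long prism]\label{lem:prism}
Let $p(y)=4e^{-4y}\mathbf 1\{y\ge0\}$. There is a constant $C$ such that for all large $L$ the variable $\log(W/b)$ has a density $k_L$ with
\[
|k_L(y)-p(y)|\le C\min\{L^{-1},e^y,e^{-4y}\},
\]
and $\RR$ splits into at most $C$ intervals on each of which $k_L-p$ is monotone. Moreover, $g$ has bounded variation and $a>1$.
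\end{lemma}

\begin{lemma}[Linearization of the residual]\label{lem:res}
Fix a large $L$. Let $\mathrm{d}M_n(s)=\mathrm{d}s-\mathrm{d}N_n(s)$ and $\rho_n=n^{-2/3}(\log n)^2$, and let $D_n^-$ be the negative part of $D_n$. Then
\[
\int|D_n|\dd H^b+\int D_n^-\dd F+\sup_{x>0}\Big|R_n(x)-\int_{(0,x]}f\dd M_n\Big|=O_P(\rho_n).
\]
\end{lemma}

\begin{lemma}\label{lem:convex}
Let $Y$ be a continuous function on a compact interval, such that the set of points at which an affine minorant touches $Y$ is a null set. Let $Y_j\to Y$ uniformly. Let $U_j$ and $V_j$ be integrable, with $V_j$ convex and
\[
\|U_j-(V_j-Y_j)\|_1+\|U_j^+\|_1=o(1+\|U_j\|_1).
\]
Then the Lebesgue measure of $\{U_j\ge0\}$ tends to zero.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
In this proof $c$ and $C$ do not depend on $L$ or $n$. The symbols $O_P$ and $o_P$ refer to $n\to\infty$ with $L$ fixed and large.

\emph{Step 1: logarithmic coordinates.} Write $D(y)=D_n(e^y)$, $R(y)=R_n(be^y)$ and $E(y)=E_n(be^y)$. Let $M$ be the image of $s^{-1}\dd M_n(s)$ under $s\mapsto\log(s/b)$. Then $D(x)=\int k_L(y-x)\dd M(y)$ for almost all $x$. By Lemma \ref{lem:basic}, the mass which $|M|$ gives to intervals of length one is bounded.

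The density $q$ of $\log\Lambda_b$ vanishes on $I=(\log\eta,0)$. It is proportional to $e^{6x/5}$ to the left of $I$ and to $e^{-7x/2}$ to the right of $I$. The density of $\log(S/b)$ is $f^*=k_L*q$. We use the weights
\[
\omega(x)=\min\{e^{19x/20},e^{-7x/2}\},\qquad\bar\omega(z)=\max\{e^{-19z/20},e^{7z/2}\},
\]
which satisfy $q\le C\omega$ and $\omega(x-z)\le\bar\omega(z)\omega(x)$. Put $\|u\|_\omega=\int|u|\omega$. By Lemma \ref{lem:prism}, $f^*\le C\omega$ on $\RR$ and $f^*\ge c$ on $I$.

Define the signed measure $r=(k_L-p)+\frac14(k_L-p)'$, with the derivative taken in the sense of distributions. Since $p+p'/4$ is the unit mass at zero, $k_L=p+p*r$. Lemma \ref{lem:prism} gives $|r|([j,j+1])\le C\min\{L^{-1},e^j,e^{-4j}\}$. Hence
\[
\epsilon_L:=\int\bar\omega\dd|r|\to0\qquad\text{as }L\to\infty .
\]

\emph{Step 2: the residual is almost non-positive on $I$.} The function $\tilde D(x)=\int p(y-x)\dd M(y)$ is bounded, and $D(x)=\tilde D(x)+\int\tilde D(x+z)\dd r(z)$ almost everywhere. Put $\tilde q=q+r*q$, so that $f^*=p*\tilde q$. If $\epsilon_L\le1/2$, then
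\begin{equation}\label{eq:pert}
\|\tilde D-D\|_\omega\le\epsilon_L\|\tilde D\|_\omega\le2\epsilon_L\|D\|_\omega,\qquad|\tilde q-q|\le C\epsilon_L\omega .
\end{equation}
For $z\le x\le y$ we have $p(y-z)=\frac14p(x-z)p(y-x)$. By Fubini's theorem, for every $x$ which is not an atom of $M$,
\[
\int_{(-\infty,x]}f^*\dd M=\int_{-\infty}^x\tilde q(z)\Big(\tilde D(z)-\tfrac14p(x-z)\tilde D(x)\Big)\dd z=\int_{-\infty}^x\tilde q\tilde D-\tfrac14f^*(x)\tilde D(x).
\]
By Lemma \ref{lem:res} the left side is $R(x)+O_P(\rho_n)$ uniformly in $x$, and $\int q|D|=O_P(\rho_n)$. Let $\|u\|_*$ be the supremum of $\int_{I'}|u|$ over all translates $I'$ of $I$. With (\ref{eq:pert}) we obtain
\begin{equation}\label{eq:RD}
\|R+\tfrac14f^*D\|_*\le C\epsilon_L\|D\|_\omega+O_P(\rho_n).
\end{equation}

Only $I$ contributes appreciably to $\|D\|_\omega$. Indeed, $\omega\le Cn^{3/20}q$ on $[-\frac35\log n,\infty)\setminus I$, and $n^{3/20}\rho_n=o(n^{-1/2})$. The half-line below $-\frac35\log n$ contributes $O_P(n^{-57/100})$, because $D$ is bounded. Thus $\|D\|_\omega\le\int_I|D|+o_P(n^{-1/2})$.

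Put $X_n=\int_I|R|$. As $f^*\ge c$ on $I$, (\ref{eq:RD}) implies $\|D\|_\omega\le CX_n+o_P(n^{-1/2})$ when $L$ is large. By Lemma \ref{lem:res} we also have $\int_ID^-=O_P(\rho_n)$. Using (\ref{eq:RD}) once more,
\begin{equation}\label{eq:sign}
\int_IR^+\le C\epsilon_LX_n+o_P(n^{-1/2}),\qquad\|R\|_*\le CX_n+o_P(n^{-1/2}).
\end{equation}

\emph{Step 3: the residual is negative on most of $I$.} Define
\[
\Delta(y)=\int(1-\lambda^4e^{-4y})^+\dd(\hat H_n^b-H^b)(\lambda).
\]
The integrand is convex in $\zeta=-e^{-4y}$. For $\lambda\notin(\eta,1)$ it is affine in $\zeta$ as $y$ ranges over $I$. Since $H^b$ has no mass in $(\eta,1)$, the restriction of $\Delta$ to $I$ is a convex function of $\zeta$. Furthermore, $k_L=p+p*r$ gives $R+E=\Delta+r*\Delta$. By (\ref{eq:sign}),
\begin{equation}\label{eq:conv}
\|R-(\Delta-E)\|_*\le\epsilon_L\|\Delta\|_*\le2\epsilon_L\|R+E\|_*\le C\epsilon_L(X_n+\|E\|_\infty)+o_P(n^{-1/2}).
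\end{equation}

Let $\mathcal A_n$ be the event that $\{s\in(b\eta,b):R_n(s)\ge0\}$ has Lebesgue measure at most $b/100$. We claim that
\begin{equation}\label{eq:An}
\lim_{L\to\infty}\liminf_{n\to\infty}\PP(\mathcal A_n)=1 .
\end{equation}
Otherwise there are $L_j\to\infty$ and $n_j\to\infty$ along which the probability stays away from one. We may take $n_j$ so large that the remainders in (\ref{eq:sign}) and (\ref{eq:conv}) exceed $n_j^{-1/2}/j$ with probability at most $2^{-j}$. Construct the samples from uniform samples whose empirical processes converge uniformly, almost surely, to a Brownian bridge \cite[chapter 3]{SW}. Then $Y_j=\sqrt{n_j}E$ converges uniformly to the composition $Y$ of this bridge with the distribution function of $p*q$. On $I$ that distribution function is a strictly increasing affine function of $\zeta$.

By the law of the iterated logarithm, at a fixed interior point almost surely no affine function of $\zeta$ touches $Y$ from below. By Fubini's theorem, $Y$ almost surely satisfies the condition of Lemma \ref{lem:convex}. The variables $y$, $\zeta$ and $s/b$ are related by fixed diffeomorphisms of compact intervals. So (\ref{eq:sign}) and (\ref{eq:conv}) allow us to apply that lemma with $U_j=\sqrt{n_j}R$ and $V_j=\sqrt{n_j}\Delta$. Almost surely, $\mathcal A_{n_j}$ then occurs for all large $j$. This contradiction proves (\ref{eq:An}).

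\emph{Step 4: truncation increases the criterion.} As $L\to\infty$, Lemma \ref{lem:prism} gives $\PP(W\ge b)\to1$ and $\EE(W/b)\to4/3$. By (\ref{eq:H}), $\PP(\Lambda_b>1)/\EE(\Lambda_b)=\frac27/(\frac25+\frac5{11}\eta^{11/5})>0.714$. For large $L$ we therefore have $\EE(S)\ge b$ and
\begin{equation}\label{eq:weight}
\int_{b\eta}^b(1-F(s))\dd s\ge b(1-\eta)\,\PP(\Lambda_b>1)\,\PP(W\ge b)\ge0.52\,\EE(S).
\end{equation}
Let $\alpha=(\hat H_n^b(\hat t_n)-\hat H_n^b(s_1))/(1-\hat H_n^b(s_1))$, and suppose that $\alpha>0$. Let $F^\circ$ be the distribution function of $W\Lambda_b$ when $\Lambda_b$ is drawn from $\hat H_n^b$ conditioned on $(s_1,\hat t_n]$. Then
\[
\hat F_n(\cdot;s_1)-\hat F_n(\cdot;\hat t_n)=\alpha\chi,\qquad\chi=F^\circ-\hat F_n(\cdot;\hat t_n)\ge0 .
\]
We have $F^\circ=1$ on $[a\hat t_n,\infty)$, and $H>0$ on $(0,\infty)$. So Lemma \ref{lem:rule} gives $\hat t_n\to0$ and $\int|\chi-(1-F)|=o_P(1)$.

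Where $R_n<0$ we also have $\hat F_n(\cdot;s_1)\le\hat F_n<F_n$. Passing from $s_1$ to $\hat t_n$ increases the integrand of $\Psi_n$ by $\alpha\chi$ on this set, and decreases it by at most $\alpha\chi$ elsewhere. On $\mathcal A_n$, (\ref{eq:weight}) yields
\[
0\ge\frac{\Psi_n(\hat t_n)-\Psi_n(s_1)}{\alpha}\ge2\Big(0.52\,\EE(S)-\frac b{100}\Big)-\EE(S)-o_P(1)\ge\frac b{50}-o_P(1).
\]
Hence $\PP(\mathcal A_n\cap\{\alpha>0\})\to0$. If $\alpha=0$, the estimators truncated at $\hat t_n$ and at $s_1$ coincide. Together with (\ref{eq:An}) this proves the first statement. The second follows from Lemma \ref{lem:lower}, since $ns_1=O_P(1)$.
\end{proof}

\begin{remark}
Assumption \ref{ass} also covers bodies without vertices. For the spheroid with semi-axes $1,1,\ell$, $\ell>1$, put $v=\sqrt{1+(\ell^2-1)\theta_3^2}$. The section by $T_{\theta,s}$ has area $\pi\ell(1-s^2/v^2)/v$. The density of the area at $\pi\ell z$ is therefore proportional to
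\[
\int_1^{\min\{\ell,1/z\}}v^3(v^2-1)^{-1/2}(1-zv)^{-1/2}\dd v,\qquad0<z<1,
\]
which is bounded. Piecewise monotonicity of $g$ follows as in the proof of Lemma \ref{lem:prism}.
\end{remark}

\section{Concluding remarks}\label{sec:concl}
Under Assumption \ref{ass} we have determined how far the truncation condition of \cite{JJV} can be weakened. It can be dropped if the particle has no vertex, and otherwise it can be replaced by $nt_n\to\infty$ and by nothing weaker. The rule (\ref{eq:rule}) does not always meet this requirement. For sizes with finite variance it becomes consistent once a slowly growing number of the smallest support points is always discarded.

Several questions remain. Theorem \ref{thm:rule} gives no explicit value of $L$, and its proof uses the gap in the support of $H$. It does not decide whether the unmodified rule is consistent for the shapes and size distributions simulated in \cite{JJV}. We have not identified a limit distribution for the error of the plug-in estimator. Finally, Assumption \ref{ass} excludes shapes with unbounded $g$, such as the ball.

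\appendix
\section{Appendix: proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
By Brunn's theorem, $\varrho_\theta(s)=\sqrt{\mathrm{area}(K\cap T_{\theta,s})}$ is concave on the interval where the plane meets $K$. For almost every $\theta$ both supporting planes meet $K$ in a single point \cite{Schneider}, so $\varrho_\theta$ is continuous and vanishes at both endpoints. Let $\ell_\theta(z)$ be the length of the part of this interval where $\varrho_\theta\le z$. Then $\ell_\theta$ is non-decreasing, vanishes only at zero, and is convex on $[0,\max\varrho_\theta)$. Up to a constant factor, $\PP(W\le z)=\int\ell_\theta(z)\dd\theta$.

Since $K$ contains a ball, $\max\varrho_\theta$ is bounded away from zero. This gives part 1. If $0<z_0<z_1<a$, the directions with $\max\varrho_\theta>z_1$ have positive measure. For these, the slope of $\ell_\theta$ on $[z_0,z_1]$ is at least $\ell_\theta(z_0)/z_0>0$. This gives part 2.

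By monotone convergence, $g_0$ is a positive multiple of $\int\ell_\theta'(0+)\dd\theta$. Here $\ell_\theta'(0+)$ is the sum of the reciprocals of the absolute slopes of $\varrho_\theta$ at its endpoints. Let $v$ be the point of $K$ with outer normal $\theta$. As $\delta\downarrow0$, the sets $(K-v)/\delta$ increase to a set whose closure is the tangent cone at $v$. So the squared slope at this endpoint is the area of the section of the tangent cone by $T_{\theta,-1}$. This area is finite if and only if the section is bounded, which is the case if and only if $\theta$ is interior to the normal cone at $v$. Such directions have positive measure exactly when $K$ has a vertex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prism}]
The variable $W/b$ is the square root section area of $P_L$. For an isotropic direction $\theta$, the component $u=|\theta_3|$ along the axis is uniform on $[0,1]$ and independent of the azimuth $\varphi$. Let $w(\varphi)$ be the width of the base in direction $\varphi$, and put $w=w(\varphi)\sqrt{1-u^2}$ and $\ell=Lu$. The width of $P_L$ is $\ell+w$, so its mean width is $\bar w=L/2+O(1)$.

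For almost every $\theta$, the height $T$ of a uniform point of the base has a continuous triangular density $t$. After a shift its support is $[0,w]$. Both of its slopes are at least $2/w^2$ in absolute value. The section area at height $s$ is $Q(s)/u$, where $Q(s)=\PP(s-\ell\le T\le s)$. With $z=\min\{\ell/w,1\}$, the maximum of $Q$ is $Q^*=1-(1-z)^2$.

If $\ell>w$, then $Q=1$ on an interval of length $\ell-w$. For $y>0$ and $u=e^{-2y}$, these planes contribute to $k_L(y)$ the average over $\varphi$ of $2u(Lu-w)^+/\bar w$. This is $p(y)+O(1/L)$, and at most $Ce^{-4y}$. They contribute nothing for $y<0$.

To treat the other planes, let $m=Q^*/u$ be the largest section area in direction $\theta$. If $z=1$, then $\partial_u\log m=-m$. If $z<1$, then $u\le C/L$ and
\[
m=\frac{L(2-z)}{w(\varphi)\sqrt{1-u^2}},\qquad\partial_u\log m\le-\frac{L}{2w(\varphi)}+\frac{u}{1-u^2}\le-cm
\]
for large $L$. Hence $1\le m\le CL$, and the density of $\log m$ at $v$ is at most $Ce^{-v}$.

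Consider the range where $Q'(s)=t(s)-t(s-\ell)$ is positive. To the left of the mode of $t$ the function $Q'$ is non-decreasing, so $Q\le wQ'$. To the right of the mode, $t$ is decreasing at $s$ and non-decreasing at $s-\ell$, so $Q''\le-2/w^2$. There $(Q')^2\ge4(Q^*-Q)/w^2$. The range where $Q'<0$ is symmetric. Since $Q\le1$, in all cases
\[
\frac{Q}{|Q'|}\le w\Big(1+\big(\log(Q^*/Q)\big)^{-1/2}\Big).
\]
By a change of variables, these planes contribute to $k_L(y)$ at most
\[
\frac CL\int_{\max\{2y,0\}}^\infty\big(1+(v-2y)^{-1/2}\big)e^{-v}\dd v\le\frac CL\min\{1,e^{-2y}\},
\]
and nothing if $e^{2y}>CL$. This is at most $C\min\{L^{-1},e^{-4y}\}$. As $m\ge1$, the proof of Lemma \ref{lem:geom} shows that $e^{-y}k_L(y)$ is non-decreasing for $y<0$. So $k_L(y)\le Ce^y$ there, and the stated bound follows.

The section area is a semialgebraic function of $(L,\theta,s)$. Thus $\PP(W/b\le x)$ is a quotient of volumes of fibres of semialgebraic sets with parameters $(L,x)$. By \cite{CLR}, finite volumes of this kind are polynomials in globally subanalytic functions and their logarithms. They are therefore definable in the structure $\RR_{\mathrm{an},\exp}$, which is o-minimal \cite{DM}. The same then holds for $(L,y)\mapsto k_L(y)-p(y)$. In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded \cite[chapter 3]{Dries}.

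Finally, $g$ is bounded and monotone near zero, and $k_L$ has bounded variation, so $g$ has bounded variation. Also $a^2\ge cb^2L>1$ for large $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Here constants may depend on $L$. Since $g$ is bounded away from zero on $(0,1]$, (\ref{eq:f}) and (\ref{eq:H}) show that $f(s)$ lies between two constant multiples of $\min\{1,s^{-9/2}\}$. In particular $\mathrm{d}H^b\le C\dd F$.

By (\ref{eq:kkt}), on $[s_i,s_{i+1}]$ the function $D_n^-$ is at most the variation of $D_n$ over this interval. The largest spacing of $F(s_1),\dots,F(s_n)$ in $[0,1]$ is $O_P(\log n/n)$, and $\log(s_n/s_1)=O_P(\log n)$. So Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:neg}
\int D_n^-\dd H^b\le C\int D_n^-\dd F=O_P((\log n)^2/n).
\end{equation}

We use the bounded likelihood ratio familiar from the theory of mixture models \cite{Geer}. Define
\[
\phi=\frac{\hf-f}{\hf+f},\qquad\psi=\frac{(\hf-f)^2}{\hf(\hf+f)},\qquad d^2=\int\frac{(\hf-f)^2}{\hf+f}\dd s,\qquad\Xi=\sup_{x>0}\Big|\int_{(0,x]}\phi\dd E_n\Big| .
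\]
We have $1-f/\hf=2\phi-\psi$ at the observations, and $\hf-f-2\phi f=(\hf-f)^2/(\hf+f)$. Also $\int D_n\dd H^b=\int(1-f/\hf)\dd F_n$ and $R_n(x)=\int_{(0,x]}\hf\dd M_n$. These identities give
\begin{align}
\int D_n\dd H^b+\int\psi\dd F_n+d^2&=2\int\phi\dd E_n\le2\Xi,\label{eq:basic}\\
\sup_{x>0}\Big|R_n(x)-\int_{(0,x]}f\dd M_n\Big|&\le d^2+\int\psi\dd F_n+2\Xi .\label{eq:second}
\end{align}

Next we show that $\phi$ has variation $O_P(\log n)$ on $(0,n]$. Since $1/(ns_1)=O_P(1)$, Lemma \ref{lem:upper} and (\ref{eq:J}) give $\hnu(0,\infty)=O_P(1)$. So $\hf/f$ has variation $O_P(1)$ on $(0,1]$. For $x\ge1$, the supremum and the variation of $\hf$ on $[x,2x]$ are at most $C\hnu[x/a,\infty)$. By Lemma \ref{lem:basic} and the standard bound $\sup_s(1-F_n(s))/(1-F(s))=O_P(1)$, this is $O_P(1)x^{-9/2}$ uniformly in $x$. The same bound holds for $f$. Hence $\hf/f$ has variation $O_P(1)$ on $[x,2x]$, uniformly in $x\ge1$. As $\phi$ is a Lipschitz function of $\hf/f$, the claim follows.

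Divide $(0,\infty)$ into $m=\lceil n^{1/3}\rceil$ intervals $I_1,\dots,I_m$ of equal $F$-probability. Let $\chi$ be the restriction of $\phi$ to $(0,\min\{x,n\}]$, extended by zero. Let $\bar\chi$ be its $F$-average on each $I_j$. Since $\int\chi^2\dd F\le d^2$, the Cauchy--Schwarz inequality gives
\[
\Big|\int\bar\chi\dd E_n\Big|\le d\Big(m\sum_jE_n(I_j)^2\Big)^{1/2}=d\,O_P(n^{-1/3}).
\]
The largest oscillation of $E_n$ over one of the $I_j$ is $O_P(\sqrt{\log n/(nm)})$ \cite[chapter 14]{SW}. Integration by parts on each $I_j$ then gives $\int(\chi-\bar\chi)\dd E_n=O_P(\rho_n)$, uniformly in $x$. The half-line $(n,\infty)$ contributes $O_P(n^{-7/2})$ to $\Xi$. Thus $\Xi\le d\,O_P(n^{-1/3})+O_P(\rho_n)$.

By (\ref{eq:neg}) and (\ref{eq:basic}), first $d^2$, and then $\Xi$, $\int\psi\dd F_n$ and $\int|D_n|\dd H^b$, are $O_P(\rho_n)$. Now apply (\ref{eq:second}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
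It suffices to prove the claim along a subsequence of any given subsequence. Put $c_j=1+\|U_j\|_1$. The convex functions $V_j/c_j$ are bounded in $L^1$. They are therefore uniformly bounded below, and locally uniformly bounded in the interior of the interval. We may assume that they converge there to a convex function $V$, and that $1/c_j\to\beta\in[0,1]$.

The negative parts of $(V_j-Y_j)/c_j$ are uniformly bounded, and the positive parts tend to zero in $L^1$. So $U_j/c_j$ converges in $L^1$ to $U=V-\beta Y$, with $U\le0$ and $\|U\|_1=1-\beta$.

If $\beta=0$, then $U$ is convex, non-positive and not identically zero, so it is negative throughout the interior. If $\beta>0$, then $V/\beta$ is a convex minorant of $Y$, and at each interior zero of $U$ a supporting line of $V/\beta$ touches $Y$ from below. In both cases $U<0$ almost everywhere, and the claim follows from convergence in measure.
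\end{proof}

\begin{thebibliography}{99}
\bibitem{Wicksell} S. D. Wicksell, ``The corpuscle problem: a mathematical study of a biometric problem,'' \emph{Biometrika}, vol. 17, pp. 84--99, 1925.
\bibitem{JJV} T. van der Jagt, G. Jongbloed, and M. Vittorietti, ``Stereological determination of particle size distributions for similar convex bodies,'' \emph{Electron. J. Statist.}, vol. 18, pp. 742--774, 2024. Numbering refers to arXiv:2305.02856.
\bibitem{Jongbloed} G. Jongbloed, ``Sieved maximum likelihood estimation in Wicksell's problem and related deconvolution problems,'' \emph{Scand. J. Statist.}, vol. 28, pp. 161--183, 2001.
\bibitem{GJM} P. Groeneboom, G. Jongbloed, and S. Michael, ``Consistency of maximum likelihood estimators in a large class of deconvolution models,'' \emph{Canad. J. Statist.}, vol. 41, pp. 98--110, 2013.
\bibitem{WS} M. Woodroofe and J. Sun, ``A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing,'' \emph{Statist. Sinica}, vol. 3, pp. 501--515, 1993.
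\bibitem{KL} V. N. Kulikov and H. P. Lopuha\"a, ``The behavior of the NPMLE of a decreasing density near the boundaries of the support,'' \emph{Ann. Statist.}, vol. 34, pp. 742--768, 2006.
\bibitem{BJPSW} F. Balabdaoui, H. Jankowski, M. Pavlides, A. Seregin, and J. A. Wellner, ``On the Grenander estimator at zero,'' \emph{Statist. Sinica}, vol. 21, pp. 873--899, 2011.
\bibitem{Watson} G. S. Watson, ``Estimating functionals of particle size distributions,'' \emph{Biometrika}, vol. 58, pp. 483--490, 1971.
\bibitem{JJV2} T. van der Jagt, G. Jongbloed, and M. Vittorietti, ``Existence and approximation of densities of chord length- and cross section area distributions,'' \emph{Image Anal. Stereol.}, vol. 42, pp. 171--184, 2023.
\bibitem{SW} G. R. Shorack and J. A. Wellner, \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem{Lindsay} B. G. Lindsay, ``The geometry of mixture likelihoods: a general theory,'' \emph{Ann. Statist.}, vol. 11, pp. 86--94, 1983.
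\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois J. Math.}, vol. 44, pp. 884--888, 2000.
\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, pp. 19--56, 1994.
\bibitem{Dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Geer} S. van de Geer, ``Rates of convergence for the maximum likelihood estimator in mixture models,'' \emph{J. Nonparametr. Statist.}, vol. 6, pp. 293--310, 1996.
\end{thebibliography}

\end{document}
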